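\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cT}{{\cal T}}
\newcommand{\cD}{{\cal D}}
\newcommand{\eu}{{\rm e}}

\begin{document}
\title{Group Testing in Hypergraphs with Small Intersections and the Rate of the Related Separable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group Testing in Hypergraphs with Small Intersections}
\institute{}
\maketitle

\begin{abstract}
In group testing on a hypergraph, the defective set is one of $m$ given hyperedges of size $d$. If any two hyperedges differ in a constant fraction of their vertices, then non-adaptive algorithms are known to attain the information theoretic bound $\log_2 m$ up to a constant factor. We determine this factor when the hyperedges are almost disjoint. Fix integers $k,q\ge 1$ and $d\geq 12k^2(k+1)q(q+1)$, and suppose that any two hyperedges share at most $k$ vertices. We prove that, for the worst such hypergraph, the number of non-adaptive tests that are necessary and sufficient to be always left with at most $q$ candidate hyperedges is
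$$\Big(1+\frac{k}{q(k+1)}\Big)\log_2 m\pm O(\log\log m).$$
In particular, for every fixed $d\ge 48$, identifying a hyperedge of a linear hypergraph takes $(\frac32+o(1))\log_2m$ non-adaptive tests in the worst case. The worst case is attained by Steiner systems. The upper bound improves on plain random coding, whose factor for $q=1$ is at least $2$. The lower bound shows that the information theoretic bound is out of reach for non-adaptive algorithms even in linear hypergraphs.
\end{abstract}

\section{Introduction}
In group testing one has to find the defective elements of a set by testing some of its subsets, called {\em pools}. A test is positive if its pool contains a defective element, and it is negative otherwise. The problem goes back to Dorfman's proposal for screening blood samples \cite{dor}, and the design of screening experiments is still among its main applications \cite{dh}. In such experiments it is desirable to run all tests at once. An algorithm that does so is called {\em non-adaptive}.

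Often it is known in advance that only certain groups, such as households or teams, can form the defective set. These groups are the hyperedges of a hypergraph, and the task is to find the defective hyperedge. This paper is about the case in which the groups overlap very little. If the $m$ groups are disjoint, then $\lceil\log_2 m\rceil$ non-adaptive tests are necessary and sufficient. We ask how many more tests are needed once two groups may share one element, or $k$ elements.

\smallskip
\par\noindent{\bf Related work and our contribution.}
The model is due to Gonen, Langberg and Sprintson \cite{gls}. For $m$ hyperedges of size $d$ such that $|e'\setminus e|\ge p$ for all distinct $e,e'$, they gave a non-adaptive algorithm with $O(\frac dp\log m)$ tests. De Bonis \cite{db1} obtained the same bound from a hypergraph version of selectors. She also considered non-adaptive procedures that leave at most $q$ candidate hyperedges, and used them as the first stage of {\em trivial} two-stage algorithms, whose second stage tests single vertices. Both papers single out the case of large differences, in which the number of tests is $O(\log m)$ and hence optimal in order of magnitude.

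For arbitrary $d$-uniform hypergraphs, Vorobyev \cite{vor} gave an adaptive algorithm with $\log_2m+2\sqrt{d\log_2m}+O(d)$ tests, and noted that $(1+o(1))d\log_2\eu\,\log_2m$ non-adaptive tests suffice. A non-adaptive lower bound $\Omega(d\log m/\log d)$ is derived in \cite{gls} from complete hypergraphs, for which $p=1$. Algorithms with few stages, and a non-adaptive lower bound for hypergraphs with many hyperedges, appear in \cite{db2}. Probabilistic versions of the model are studied in \cite{nik}, and cover-free families for a given graph in \cite{pm}.

We consider $d$-uniform hypergraphs in which two hyperedges share at most $k$ vertices, so that $p=d-k$. A random code of the right density gives about $\frac{2d}{d-k}\log_2m$ tests (see Section~\ref{sec:structures}). To our knowledge, when $k$ is small compared with $d$, no upper bound with a factor below $2$ and no lower bound with a factor above $1$ were known. We close this gap, and we do so for every bound $q$ on the number of candidates. For fixed $k,q\ge1$ and fixed $d\ge 12k^2(k+1)q(q+1)$, the worst-case number of tests is
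$$\Big(1+\frac{k}{q(k+1)}\Big)\log_2 m\pm O(\log\log m)$$
(Theorem~\ref{thm:main}). In this range the factor does not depend on $d$. For $q=1$ it is $\frac32,\frac53,\frac74,\ldots$ as $k=1,2,3,\ldots$ By Vorobyev's adaptive algorithm, the excess over $1$ is entirely a cost of non-adaptivity. In the same range we show that Steiner systems attain the worst case, and for $q\ge 2$ we obtain trivial two-stage algorithms with a smaller factor than the non-adaptive optimum. The threshold on $d$ has not been optimized, and we make no claim for small $d$. For instance, the case $d=2$, $k=1$ contains the classical problem of union-free families \cite{cs}.

For the upper bound we use a random code that is too short to separate all hyperedges. We show that its failures are spread evenly over the vertices, and then repair all of them with $O(\log\log m)$ further tests. This plan is reminiscent of two-level perfect hashing \cite{fks}. The number of possible responses that we need for $q=1$ is about $m$ times a degree, a product that also governs bounds for harmonious colourings \cite{bcgr}. We control the failures by the sunflower argument of Erd\H{o}s and Tetali \cite{et}; a related argument for graphs is used in \cite{vor}.

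For the lower bound we show that one random hypergraph defeats all short codes simultaneously. The main difficulty is that a code might give equal responses mostly to sets with a large intersection, and such sets cannot both be hyperedges. We exclude this by a Ramsey argument, which uses the fact that a response is a Boolean OR. The tail estimate that follows adapts the method of maximal disjoint families \cite{spe}.

\section{Notations and terminology}\label{sec:notation}
We write $[n]=\{1,\ldots,n\}$, $\log=\log_2$ and $\eu=2.718\ldots$, and $h$ is the binary entropy function. We identify a hypergraph with its set $E$ of hyperedges. The {\em degree} of a vertex is the number of hyperedges that contain it.

A {\em $(d,k)$-hypergraph} is a $d$-uniform hypergraph in which any two distinct hyperedges have at most $k$ common vertices. For $k=1$ it is called {\em linear}. A {\em Steiner system} $S(k+1,d,n)$ is a $(d,k)$-hypergraph on $[n]$ in which every set of $k+1$ vertices lies in a hyperedge.

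The integers $d$, $k\geq 1$ and $q\geq 1$ are fixed, and the constants in asymptotic notation may depend on them. We put
$$c(k,q)=1+\frac{k}{q(k+1)},\qquad d_0(k,q)=12k^2(k+1)q(q+1).$$

We shall repeatedly use the following estimate. Consider a finite collection of events whose probabilities add up to at most $\mu$, and let $r\ge1$. The expected number of $r$-sets of mutually independent events of the collection that all occur is at most
\begin{equation}\label{eq:disj}
\mu^r/r!\le(\eu\mu/r)^r .
\end{equation}
Indeed, every such $r$-set contributes $r!$ terms to the expansion of the $r$-th power of the sum of the probabilities.

\section{Combinatorial structures for group testing with $q$ candidates}\label{sec:structures}
A non-adaptive algorithm with $t$ tests is a binary matrix with $t$ rows and one column for each vertex. The rows are the characteristic vectors of the pools. The {\em response} $y(A)$ of a set $A$ of vertices is the bitwise OR of the columns of $A$, and $|y(A)|$ is its number of ones. The following definition reduces to that of the $E$-separable codes of \cite{db1} when $q=1$.

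\begin{definition}
A binary matrix is an {\em $(E,q)$-separable code} if no $q+1$ distinct hyperedges of $E$ have the same response. Its {\em length} is its number of rows. We denote by $t_q(E)$ the minimum length of an $(E,q)$-separable code, and by $t(d,k,q,m)$ the maximum of $t_q(E)$ over all $(d,k)$-hypergraphs with $m$ hyperedges.
\end{definition}

Thus $t_q(E)$ is the least number of non-adaptive tests that always leave at most $q$ candidates. Counting responses gives $t_q(E)\geq\log(|E|/q)$.

Let the entries of a matrix be independent and equal to $1$ with probability
$$\rho=1-2^{-1/d}\le 1/d .$$
Then the response of a $d$-set is uniformly distributed. Two $d$-sets with $j$ common vertices disagree in a given row with probability $2(2^{-1}-2^{-(2d-j)/d})=1-2^{-(d-j)/d}$. A union bound over the pairs of hyperedges gives, for $k<d$,
\begin{equation}\label{eq:random}
t(d,k,1,m)\le\Big\lceil\frac{2d}{d-k}\log m\Big\rceil .
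\end{equation}

Some very dense $(d,k)$-hypergraphs are much easier. Let $X$ be a set of $d>k$ elements of the field with $s$ elements, and take the hyperedges $\{(x,f(x)):x\in X\}$, where $f$ is a polynomial of degree at most $k$. Here $m=s^{k+1}$ and all degrees equal $m^{k/(k+1)}$. Yet $(k+1)\lceil\log s\rceil$ tests suffice, since it is enough to read off $k+1$ values of $f$ in binary. So the lower bound that we are going to prove cannot follow from the degrees alone.

We shall use three classical results.
\begin{itemize}
\item {\em Superimposed codes} \cite{ks,dr}. For every $N\ge2$ there is a binary matrix with $N$ columns and $O(d^2\log N)$ rows such that, for any column and any set of at most $d$ other columns, some row has a $1$ in the former and $0$ in all the latter.
\item {\em The sunflower lemma} \cite{er}. Let $r\geq2$. Among more than $u!(r-1)^u$ distinct sets of size at most $u$, there are $r$ sets whose pairwise intersections are all equal.
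\item {\em Ramsey's theorem} \cite{ram}. For any $d\ge 2$ and any number of colours there is an $R$ such that every colouring of the $(d-1)$-subsets of an $R$-set yields a $d$-set whose $(d-1)$-subsets all have the same colour.
\end{itemize}

\section{Upper bound on the length of $(E,q)$-separable codes}\label{sec:upper}
In this section $d\ge d_0(k,q)$, and $E$ is a $(d,k)$-hypergraph with $m$ hyperedges, where $m$ is large. We discard the vertices of degree $0$, so that at most $dm$ vertices remain. We put
$$\Delta=m^{k/(k+1)},\quad \varepsilon=\frac1{2k(k+1)},\quad u=d(q+1),\quad t=\lceil c(k,q)\log m\rceil .$$
Then
\begin{equation}\label{eq:t}
2^t\ge m\Delta^{1/q}\qquad\mbox{and}\qquad t\le2\log m .
\end{equation}
The code will consist of $t$ random rows and of a few rows that repair the failures of the random ones. The first lemma provides the repair. Its bound does not depend on the number of vertices or hyperedges.

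\begin{lemma}\label{lem:repair}
Let $\cD$ be a set of pairs $(v,e)$ with $e\in E$ and $v\notin e$. Suppose that each vertex is the first entry of at most $L$ pairs, where $L\ge 1$ is an integer. Then there are $O(d^2\log(dL))$ pools such that, for every $(v,e)\in\cD$, one of them contains $v$ and is disjoint from $e$.
\end{lemma}
\begin{proof}
For each $(v,e)\in\cD$ draw an arc from $v$ to every vertex of $e$. All out-degrees are at most $dL$, so every subgraph of the underlying graph has a vertex of degree at most $2dL$. Hence this graph has a proper colouring with $2dL+1$ colours. Take a superimposed code with one column per colour, and give each vertex the column of its colour. If $(v,e)\in\cD$, then the colour of $v$ is not among the at most $d$ colours that occur in $e$. So some row has a $1$ at $v$ and $0$ throughout $e$. \qed
\end{proof}

To apply Lemma~\ref{lem:repair} we have to charge every failure to a vertex. The degrees in $E$ can be as large as $m$. The next lemma lets most vertices of each hyperedge take responsibility for it, without overloading any vertex.

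\begin{lemma}\label{lem:own}
Let $j\ge0$, and let $H$ be a family of at most $m$ sets of size at most $d$, any two of which share at most $j$ vertices. There are sets $W(e)\subseteq e$, for $e\in H$, such that $|e\setminus W(e)|\le j$ and each vertex lies in $W(e)$ for at most $dm^{j/(j+1)}$ members $e$ of $H$.
\end{lemma}
\begin{proof}
Initially all $W(e)$ are empty and $U$ is the set of all vertices. Let $H_U$ consist of the members of $H$ with at least $j+1$ vertices in $U$. No $(j+1)$-subset of $U$ lies in two members, so $|H_U|\le|U|^{j+1}$. If $H_U\ne\emptyset$, then some $v\in U$ lies in at most $d|H_U|/|U|\le d|H_U|^{j/(j+1)}$ members of $H_U$. Add $v$ to $W(e)$ for each of these members $e$, delete $v$ from $U$, and repeat until $H_U$ is empty. Each vertex is treated at most once. A deleted vertex of $e$ enters $W(e)$ as long as $e$ has more than $j$ vertices in $U$, so $|e\setminus W(e)|\le j$ at the end. \qed
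\end{proof}

Call a vertex a {\em hub} if its degree exceeds $m^{1-\varepsilon}$. There are at most $dm^\varepsilon$ hubs. A hyperedge is {\em heavy} if it contains a hub, and {\em light} otherwise.

Apply Lemma~\ref{lem:own} with $j=k$ to the light hyperedges. Assign each heavy hyperedge to one of its hubs. For each hub $z$, apply Lemma~\ref{lem:own} with $j=k-1$ to the sets $e\setminus\{z\}$ with $e$ assigned to $z$, and let $W(e)$ be the subset so obtained from $e\setminus\{z\}$. We say that the vertices of $W(e)$ {\em own} $e$. Since $\frac{k-1}k=\frac k{k+1}-2\varepsilon$, the following holds.
\begin{itemize}
\item[(W)] Every hyperedge has at least $d-k$ owners. Every vertex owns at most $d\Delta$ light hyperedges and at most $d^2\Delta m^{-\varepsilon}$ heavy hyperedges.
\end{itemize}

We now choose the first $t$ rows. The columns are independent. Each is distributed as a vector of $t$ independent bits that equal $1$ with probability $\rho$, conditioned on having at most $2t/d$ ones. By Markov's inequality the conditioning event has probability at least $1/2$. Thus the conditioning multiplies the probability of an event that involves at most $d$ columns by at most $2^d$.

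\begin{lemma}\label{lem:point}
Let $e\in E$, let $A\subseteq e$ with $|A|\le k(q+1)$, and let $x\in\{0,1\}^t$. Given any possible values of the columns of $A$, the probability that $y(e)=x$ is at most $2^{d-t}m^{\varepsilon/q}$. If $A=\emptyset$, it is at most $2^{d-t}$.
\end{lemma}
\begin{proof}
Let $a=|A|\le d/2$. The vector $y(A)$ has at least $(1-2a/d)t$ zeros. Drop the conditioning on the columns of $e\setminus A$, at the price of a factor $2^d$. In the rows where $y(A)$ is $0$, the entries of $y(e)$ are then independent, and each is $0$ with probability $2^{-(1-a/d)}\ge1/2$. Hence the probability in question is at most
$$2^d\,2^{-(1-a/d)(1-2a/d)t}\le2^{d-t}\,2^{3at/d}.$$
By (\ref{eq:t}) and $d\geq d_0(k,q)$, we have $2^{3at/d}\le m^{6k(q+1)/d}\le m^{\varepsilon/q}$. \qed
\end{proof}

For a vertex $v$, let $\cT_v$ be the set of ordered tuples $(e_0,\ldots,e_q)$ of distinct hyperedges such that $v$ owns $e_0$, and either $e_0$ is heavy or all of $e_0,\ldots,e_q$ are light. A tuple {\em collides} if $y(e_0)=\cdots=y(e_q)$.

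\begin{lemma}\label{lem:load}
There is a constant $C$ with the following property. For every vertex $v$, every set $S$ of at most $u$ vertices, and all possible values of the columns of $S$, the conditional expected number of colliding tuples in $\cT_v$ is at most $C$.
\end{lemma}
\begin{proof}
Call a hyperedge {\em pinned} if it has more than $k$ vertices in $S$. A $(k+1)$-subset of $S$ lies in at most one hyperedge, so at most $2^u$ hyperedges are pinned.

We expose the columns of the hyperedges of a tuple, one hyperedge at a time. For the tuple to collide, each hyperedge must have the same response as the one exposed first. An unpinned hyperedge has at most $k$ vertices in $S$ and at most $k$ in each of the other $q$ hyperedges. So at most $k(q+1)$ of its columns are known when its turn comes, and Lemma~\ref{lem:point} applies to it. We split the tuples into three classes.

{\em Tuples with a pinned hyperedge.} There are $O(1)$ ways to choose the pinned hyperedges and their positions. Expose them first. Each remaining position can be filled in at most $m$ ways. By (\ref{eq:t}) it therefore contributes a factor of at most
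$$m\,2^{d-t}m^{\varepsilon/q}\le2^d(m^\varepsilon/\Delta)^{1/q}\le 2^d .$$
The total for this class is $O(1)$.

{\em Tuples with no pinned hyperedge and with $e_0$ heavy.} Expose $e_0,\ldots,e_q$ in this order. By (W) and (\ref{eq:t}), the total is at most
$$d^2\Delta m^{-\varepsilon}\big(m\,2^{d-t}m^{\varepsilon/q}\big)^q\le d^22^{dq}.$$

{\em Tuples with no pinned hyperedge and with all hyperedges light.} Use the same order. By (W) there are at most $d\Delta$ choices for $e_0$. Let $i\geq 1$, suppose that $e_0,\ldots,e_{i-1}$ have been chosen, and let $X=S\cup e_0\cup\cdots\cup e_{i-1}$. Then $|X|\le2u$. There are at most $m$ choices of $e_i$ disjoint from $X$, and each has the required response with probability at most $2^{d-t}$. A light hyperedge that meets $X$ passes through a vertex of $X$ that is not a hub. So there are at most $2um^{1-\varepsilon}$ such choices, each with probability at most $2^{d-t}m^{\varepsilon/q}$. Position $i$ thus contributes a factor of at most $(2u+1)m2^{d-t}$. By (\ref{eq:t}), the total is at most
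$$d\Delta\big((2u+1)m2^{d-t}\big)^q\le d(2u+1)^q2^{dq}.$$
Adding the three totals proves the lemma. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k,q\geq1$ and $d\ge d_0(k,q)$ be fixed. Every $(d,k)$-hypergraph $E$ with $m$ hyperedges has an $(E,q)$-separable code of length at most
$$c(k,q)\log m+O(\log\log m).$$
\end{theorem}
\begin{proof}
Let $r=\lceil\log m\rceil$ and $L=2^{u(q+1)}u!\,r^u$. We first show that, with probability $1-o(1)$, no $\cT_v$ contains more than $L$ colliding tuples.

The union of the hyperedges of a tuple has at most $u$ vertices, and a given set is the union of at most $2^{u(q+1)}$ tuples. Suppose that more than $L$ tuples of $\cT_v$ collide. By the sunflower lemma there are a set $S$ with $|S|\le u$ and $r$ colliding tuples of $\cT_v$ whose unions are pairwise disjoint outside $S$.

Now fix $v$ and $S$, and condition on the columns of $S$. Tuples whose unions are pairwise disjoint outside $S$ collide independently of one another. By Lemma~\ref{lem:load} and (\ref{eq:disj}), the probability that some $r$ such tuples all collide is at most $(\eu C/r)^r=m^{-\omega(1)}$. There are at most $(dm+1)^{u+1}$ choices of $v$ and $S$, so the claim follows.

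Fix $t$ rows for which no $\cT_v$ contains more than $L$ colliding tuples. Let $\cD$ consist of all pairs $(v,e_1)$ such that $v\notin e_1$ and $e_1$ is the second entry of a colliding tuple $(e_0,e_1,\ldots,e_q)\in\cT_v$. Append the pools given by Lemma~\ref{lem:repair}. Their number is $O(\log L)=O(\log\log m)$.

Consider $q+1$ distinct hyperedges with the same response in the first $t$ rows. Order them as $e_0,\ldots,e_q$ so that $e_0$ is heavy if any of them is. Since $e_0$ has at least $d-k>k$ owners, some owner $v$ of $e_0$ is not in $e_1$. Then the tuple belongs to $\cT_v$ and $(v,e_1)\in\cD$. One of the appended pools contains $v$ and misses $e_1$, so it is positive for $e_0$ and negative for $e_1$. Hence the whole matrix is $(E,q)$-separable. \qed
\end{proof}

\section{Lower bound on the length of $(E,q)$-separable codes}\label{sec:lower}
In this section we put
$$\theta=(k+1)\,c(k,q)=k+1+k/q,$$
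and we assume only that $d\geq 2$ and
\begin{equation}\label{eq:cond}
\theta\,h(1/d)<1 .
\end{equation}
Since $h(1/d)\ge1/d$, this implies $d>\theta>k+1$. The vertex set is $[n]$, and $N={n\choose d}$ is the number of $d$-sets.

Let $b=4qd$. Given a matrix, a {\em bundle} is a family of $b$ pairwise disjoint $d$-sets that have the same response. We first show that every short matrix has many bundles.

\begin{lemma}\label{lem:bundle}
There is a constant $\eta>0$ such that the following holds for all large $n$. For every binary $t\times n$ matrix with $1\le t\le\theta\log n$, there are bundles, no two of which have a common member, that together have at least $\eta N$ members.
\end{lemma}
\begin{proof}
By (\ref{eq:cond}) we can choose $\xi>0$ such that $1/d+\xi\le1/2$ and $\sigma=\theta h(1/d+\xi)<1$. Give each $(d-1)$-set $A$ the colour $\lfloor|y(A)|/(\xi t)\rfloor$. There are at most $1+1/\xi$ colours. Call a $d$-set {\em balanced} if all its $(d-1)$-subsets have the same colour. By Ramsey's theorem there is a constant $R$ such that every $R$-set contains a balanced $d$-set. By double counting, at least $N/{R\choose d}$ of the $d$-sets are balanced.

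Let $e$ be balanced. For $v\in e$, the number $|y(e)|-|y(e\setminus\{v\})|$ counts the rows in which $v$ is the only vertex of $e$ with a $1$. These $d$ numbers add up to at most $t$, and any two of them differ by less than $\xi t$. Hence
\begin{equation}\label{eq:private}
|y(e)|-|y(e\setminus\{v\})|\le(1/d+\xi)t\qquad\mbox{for all }v\in e .
\end{equation}

Take a maximal collection of bundles without common members, and call the $d$-sets outside these bundles {\em free}. For each $x\in\{0,1\}^t$, choose a maximal family of pairwise disjoint free $d$-sets with response $x$, and let $B_x$ be its union. This family has fewer than $b$ members, so $|B_x|<bd$. Every free $d$-set with response $x$ meets $B_x$.

Therefore a free balanced set $e$ contains a vertex $v\in B_{y(e)}$, and it can be specified in three steps. First choose $e\setminus\{v\}$, in at most $n^{d-1}$ ways. Then choose the rows in which $y(e)$ differs from $y(e\setminus\{v\})$. By (\ref{eq:private}) this can be done in at most $2^{h(1/d+\xi)t}\le n^\sigma$ ways, and it determines $y(e)$. Finally choose $v\in B_{y(e)}$, in fewer than $bd$ ways. So at most $bd\,n^{d-1+\sigma}=o(N)$ balanced sets are free. The lemma follows with $1/\eta=2{R\choose d}$. \qed
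\end{proof}

There are only $\exp(O(n\log n))$ matrices with $O(\log n)$ rows. We shall construct a random $(d,k)$-hypergraph for which a given short matrix is separable with probability $\exp(-\Omega(n\log^2n))$.

\begin{theorem}\label{thm:lower}
Let $k,q\ge1$ and $d\geq 2$ be fixed and satisfy (\ref{eq:cond}), and fix $\delta>0$. For every large $n$ there is a $(d,k)$-hypergraph $E$ on $[n]$ such that every set of $k$ vertices lies in at most $\delta n$ hyperedges and
$$t_q(E)\ge\theta\log n-O(\log\log n).$$
\end{theorem}
\begin{proof}
{\em The hypergraph.} Let $D={d\choose k+1}$ and $\gamma=1/(2\cdot4^{q+2}(q+1)!)$. Choose first $\beta\in(0,1)$ and then $\alpha>0$ so small that
\begin{equation}\label{eq:constants}
\beta\ln(\eu/\beta)\le\gamma/2,\qquad \eu(q+1)D^2\alpha\le(\beta/\eu^2)^D,\qquad 2\eu\alpha\le\delta .
\end{equation}
Declare each $d$-subset of $[n]$ {\em present} independently with probability $\pi=\alpha n^{k+1-d}$. Two $d$-sets {\em conflict} if they share more than $k$ vertices. A given $d$-set conflicts with at most $Dn^{d-k-1}$ of the $d$-sets, itself included. Let $E$ consist of the present sets that conflict with no other present set. This is a $(d,k)$-hypergraph.

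The expected number of present sets containing a given $k$-set is at most $\alpha n$. By (\ref{eq:disj}) and (\ref{eq:constants}), this number exceeds $\delta n$ with probability at most $2^{-\delta n}$. So the condition on $k$-sets holds with probability $1-o(1)$.

Put $m_0=\pi N=\Theta(n^{k+1})$, and let $t$ be the largest integer such that
$$2^{qt}\le\frac{m_0^{\,q+1}}{n\log^2n}.$$
Then $t=\theta\log n-\frac2q\log\log n+O(1)$. For large $n$ we thus have $t\le\theta\log n$ and $m_0\le2^t$, and moreover $2^t=o(N)$. Fix a binary $t\times n$ matrix. We bound the probability that it is $(E,q)$-separable. All the estimates below are uniform in the matrix.

\smallskip\noindent
{\em Cells.} Let $s=b\lfloor\eta N/(2^{t+1}b)\rfloor$. For large $n$,
$$\eta N/2^{t+2}\le s\le\eta N/2^{t+1}.$$
Take the bundles of Lemma~\ref{lem:bundle}. For each response, merge the bundles with that response, $s/b$ at a time, into {\em cells} of $s$ members. At most $2^ts\le\eta N/2$ of the $d$-sets in the bundles are left over, so we obtain at least $2^t$ cells. Keep exactly $2^t$ of them. Distinct cells have no common member. All members of a cell have the same response, and each vertex lies in at most $s/b$ of them. Put
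$$\lambda=\pi s\le m_0/2^t\le1,\qquad \mu=2^t\lambda^{q+1}=\Theta\big(m_0^{\,q+1}/2^{qt}\big)=\Theta(n\log^2n),$$
and let $r=\lceil\beta\mu\rceil$.

A {\em clash} is a family of $q+1$ pairwise disjoint members of one cell. If $E$ contains a clash, then the matrix is not $(E,q)$-separable. A {\em packing} is a set of clashes such that no $d$-set of one clash conflicts with a $d$-set of another. A clash or a packing is {\em present} if all its $d$-sets are. The expected number of present clashes is at most $2^ts^{q+1}\pi^{q+1}=\mu$. The clashes of a packing have no common member, so by (\ref{eq:disj}) the expected number of present packings of size $j$ is at most $\mu^j/j!$.

A $d$-set is {\em blocked} by a packing $F$ if it conflicts with a $d$-set of $F$. In particular, the $d$-sets of $F$ are blocked. If $|F|\le r$, then the number of blocked sets is at most
\begin{equation}\label{eq:blocked}
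r(q+1)Dn^{d-k-1}=O(n^{d-k}\log^2n)=o(N),
\end{equation}
because $k\ge1$.

\smallskip\noindent
{\em A packing of size $r$ is present.} If this fails, then some packing $F$ with $|F|<r$, possibly empty, is present and maximal among the present packings. Fix a packing $F$ with $|F|<r$. Since $2^ts\ge\eta N/4$, it follows from (\ref{eq:blocked}) that at least $2^{t-1}$ cells have at least $s/2$ unblocked members each.

Consider such a cell. Any $q$ of its members meet at most $qd\cdot s/b=s/4$ of its members. Choosing members one by one, we see that the unblocked members form at least $(s/4)^{q+1}/(q+1)!$ clashes. For large $n$ we have $\pi\le1/2$, whence $(1-\pi)^s\ge4^{-\lambda}\ge1/4$. So the probability that the set of present unblocked members of the cell is exactly one of these clashes is at least
$$\frac{(s/4)^{q+1}}{(q+1)!}\,\pi^{q+1}(1-\pi)^s\ge\frac{\lambda^{q+1}}{4^{q+2}(q+1)!}=2\gamma\lambda^{q+1}.$$
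In that event the clash can be added to $F$. These events are independent for different cells. They are also independent of the presence of $F$, since they involve only unblocked sets. Hence, given that $F$ is present, it is maximal with probability at most $\exp(-2^{t-1}\cdot2\gamma\lambda^{q+1})=\exp(-\gamma\mu)$.

We now sum over $F$. Every integer $j<r$ satisfies $j\le\beta\mu$. By (\ref{eq:constants}), the probability that no packing of size $r$ is present is at most
\begin{equation}\label{eq:first}
\eu^{-\gamma\mu}\sum_{j<r}\frac{\mu^j}{j!}\le\eu^{-\gamma\mu}\beta^{-\beta\mu}\sum_{j\ge0}\frac{(\beta\mu)^j}{j!}=\eu^{-\gamma\mu}(\eu/\beta)^{\beta\mu}\le\eu^{-\gamma\mu/2}.
\end{equation}

\smallskip\noindent
{\em One of its clashes survives in $E$.} Fix a packing $F$ of size $r$. Suppose that $F$ is present but none of its clashes is contained in $E$. Then each clash of $F$ has a member that conflicts with some other present set $g$. No two distinct $d$-sets of $F$ conflict, so $g$ is not a $d$-set of $F$. For the same reason each $(k+1)$-subset of $g$ lies in at most one $d$-set of $F$, so $g$ conflicts with at most $D$ of them. Hence at least $w=\lceil r/D\rceil$ blocked sets outside $F$ are present.

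This last event is independent of the presence of $F$. By (\ref{eq:blocked}), the expected number of present blocked sets outside $F$ is at most $r(q+1)D\alpha$. By (\ref{eq:disj}) and (\ref{eq:constants}), the event therefore has probability at most
$$\Big(\frac{\eu\,r(q+1)D\alpha}{w}\Big)^{w}\le\big(\eu(q+1)D^2\alpha\big)^{w}\le(\beta/\eu^2)^r .$$
Summing over $F$, the probability that some present packing of size $r$ has no clash contained in $E$ is at most
\begin{equation}\label{eq:second}
(\eu\mu/r)^r(\beta/\eu^2)^r\le\eu^{-r}\le\eu^{-\beta\mu}.
\end{equation}

\smallskip\noindent
{\em Conclusion.} By (\ref{eq:first}) and (\ref{eq:second}), the fixed matrix is $(E,q)$-separable with probability $\exp(-\Omega(n\log^2n))$. There are $2^{tn}=\exp(O(n\log n))$ matrices, so with probability $1-o(1)$ none of them is $(E,q)$-separable. A shorter code could be padded with zero rows, and therefore $t_q(E)>t$. \qed
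\end{proof}

\section{The optimal number of tests}
\subsection{Non-adaptive algorithms}
The bounds of the last two sections match.

\begin{theorem}\label{thm:main}
Let $k,q\ge1$ and $d\ge12k^2(k+1)q(q+1)$ be fixed. Then, as $m\to\infty$,
$$t(d,k,q,m)=\Big(1+\frac k{q(k+1)}\Big)\log m\pm O(\log\log m).$$
The lower bound holds whenever $d\ge2$ and $(k+1+k/q)\,h(1/d)<1$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Under (\ref{eq:cond}), apply Theorem~\ref{thm:lower} with $\delta=1$ and $n=\lfloor m^{1/(k+1)}\rfloor$. The resulting hypergraph has at most $n^{k+1}\le m$ hyperedges. Add disjoint hyperedges on new vertices until there are $m$ of them. This does not decrease $t_q(E)$, and $\theta\log n=c(k,q)\log m-O(1)$.

It remains to check that $d\ge d_0(k,q)$ implies (\ref{eq:cond}). We have $\theta\le3k$ and $d\ge48k^2$. The standard inequality $h(x)\le2\sqrt x$ gives $\theta h(1/d)\le6/\sqrt{48}<1$. \qed
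\end{proof}

Since $d_0(1,1)=48$ and $3h(1/17)<1$, we obtain the following.

\begin{corollary}
For every fixed $d\ge48$, the worst-case number of non-adaptive tests needed to identify the defective hyperedge of a linear $d$-uniform hypergraph with $m$ hyperedges is $\frac32\log m\pm O(\log\log m)$. The lower bound holds for every fixed $d\ge17$.
\end{corollary}

For $q=1$ the formula remains asymptotically correct in the whole range $k=o(d)$.

\begin{corollary}
Let $d\to\infty$, and let $k=k(d)\geq1$ satisfy $k/d\to0$. Then both the lower and the upper limit of $t(d,k,1,m)/\log m$, taken as $m\to\infty$ for each $d$, equal $2-\frac1{k+1}+o(1)$.
\end{corollary}
\begin{proof}
Let $k_0=\lfloor(d/48)^{1/3}\rfloor$. If $k\le k_0$, then $d\ge d_0(k,1)$ and Theorem~\ref{thm:main} applies. If $k>k_0$, then every $(d,k_0)$-hypergraph is a $(d,k)$-hypergraph. By Theorem~\ref{thm:main} and (\ref{eq:random}), both limits lie between $2-\frac1{k_0+1}$ and $\frac{2d}{d-k}$. These two numbers tend to $2$, and so does $2-\frac1{k+1}$. \qed
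\end{proof}

\subsection{Steiner systems}
The hard hypergraphs can be taken to be designs. Call a family $G$ of $(k+1)$-subsets of $[n]$ {\em divisible} if, for $0\le i\le k$, the number of members of $G$ containing any given $i$-set is a multiple of ${d-i\choose k+1-i}$. Call $n$ {\em admissible} if the family of all $(k+1)$-subsets of $[n]$ is divisible. This is necessary for the existence of an $S(k+1,d,n)$.

We use the following theorem of Glock, K\"uhn, Lo and Osthus \cite[Theorem~1.1]{gklo}, which strengthens a result of Keevash \cite{kee}. For $d>k+1\geq2$ there is a $\zeta>0$ such that the following holds for all large $n$. If $G$ is divisible and every $k$-set lies in at least $(1-\zeta)n$ members of $G$, then there is a family of $d$-sets whose $(k+1)$-subsets all belong to $G$ and cover each member of $G$ exactly once.

\begin{corollary}
Let $k,q\geq 1$ and $d\ge d_0(k,q)$ be fixed, and let $n$ be large and admissible. The maximum of $t_q(E)$ over all Steiner systems $E$ with parameters $(k+1,d,n)$ is
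$$(k+1+k/q)\log n\pm O(\log\log n).$$
\end{corollary}
\begin{proof}
Such a system has $\Theta(n^{k+1})$ hyperedges, so the upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, take $E$ from Theorem~\ref{thm:lower} with $\delta=\zeta/(2d)$. Let $G$ be the family of $(k+1)$-sets that lie in no hyperedge of $E$. Each hyperedge through a given $i$-set covers exactly ${d-i\choose k+1-i}$ of the $(k+1)$-sets through it, and no $(k+1)$-set is covered twice. Since $n$ is admissible, $G$ is divisible. Every $k$-set lies in at least $n-k-d\delta n\ge(1-\zeta)n$ members of $G$. So $E$ extends to a Steiner system on $[n]$, and adding hyperedges does not decrease $t_q(E)$. \qed
\end{proof}

For example, for fixed $d\ge48$, every $S(2,d,n)$ has a separable code of length $(3+o(1))\log n$, and some need this length, whereas the information theoretic bound is $(2+o(1))\log n$.

\subsection{Trivial two-stage algorithms}
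As in \cite{db1}, a code that leaves few candidates can be followed by a stage of individual tests.

\begin{corollary}
Let $k,q\geq1$ and $d\ge d_0(k,q)$ be fixed. Every $(d,k)$-hypergraph with $m$ hyperedges has a trivial two-stage algorithm that uses $c(k,q)\log m+O(\log\log m)$ tests, of which at most $dq$ are in the second stage. In the worst case the factor $c(k,q)$ is optimal among algorithms whose first stage leaves at most $q$ candidates.
\end{corollary}
\begin{proof}
Run the code of Theorem~\ref{thm:upper}, and then test individually all vertices of the at most $q$ hyperedges that agree with the response. Conversely, a first stage that leaves at most $q$ candidates is an $(E,q)$-separable code, so Theorem~\ref{thm:main} bounds its length from below. \qed
\end{proof}

For $q\ge2$ we have $c(k,q)<c(k,1)$. For instance, in linear hypergraphs with fixed $d\ge144$, a constant number of individual tests in a second stage lowers the worst-case total from $(\frac32+o(1))\log m$ to at most $(\frac54+o(1))\log m$.

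\end{document}
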